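# Signs Suffice: Policy Optimization in Polynomial Time From One-Bit Advantages

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordinate ascent policy optimization (CAPO) converges to an optimal policy using only the signs of advantages. The known time bounds for such sign-based methods are either polynomial in the effective horizon or superpolynomial in the number of states. A fully specified Markov decision process (MDP), by contrast, can be solved in polynomial time by linear programming. We show that signs also suffice for polynomial time. Our randomized algorithm never sees a reward, a transition or a value. It only asks whether an action has positive advantage under a softmax policy of its choice. For every finite discounted MDP, it finds an $\varepsilon$-optimal policy in time polynomial in $|\mathcal S|$, $|\mathcal A|$, $\log\frac1{1-\gamma}$ and $\log\frac1\varepsilon$. No ergodicity, gap or nondegeneracy condition is needed, and answers about exponentially small advantages may be adversarial. Signs do not identify the MDP, so the proof rests on a dichotomy. Each observed sign change either reveals a row of a simplex tableau or exposes a group of coordinates that can be contracted to one.

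## 1 Introduction

Su, Chen, Hsieh and Liu (2022) proposed CAPO, which moves individual softmax parameters in the direction of the sign of their advantage. They proved global convergence and $O(1/\varepsilon)$ iteration bounds for three coordinate selection rules. They also observed that a critic which learns only signs is enough for convergence, and suggested looking for faster coordinate generators.

This leaves open how much is lost by discarding the magnitudes. Let $H$ be the effective horizon. The bounds for CAPO grow at least as fast as $H^4/\varepsilon$. On MDPs with two actions per state, Howard's policy iteration also uses only signs, and it can take exponentially many steps on instances of polynomial size (Zhong and Ye, 2026). The fastest horizon-independent sign-based algorithm takes subexponential time (Zwick, 2026). Linear programming depends only polylogarithmically on $H/\varepsilon$, but it reads the entire model. We therefore ask: *Can an MDP be solved in polynomial time from the signs of its advantages alone?*

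There are three obstacles.

(i) Signs do not determine the model. If every state has two actions and one of them is better under all policies, the critic's answers never change.

(ii) The combinatorial structure behind policy iteration is too weak. Finding the sink of an abstract acyclic unique sink orientation requires superpolynomially many queries (Baligács, Disser and Mosis, 2026).

(iii) The signs come from polynomials that may factor, almost factor, or almost vanish. An argument for generic MDPs would therefore not cover all MDPs.

**Our Contributions.**

- We answer the question affirmatively for every finite discounted MDP (Theorem 1). The bound counts all computation as well as all queries. For rational MDPs we obtain an exactly optimal policy in polynomial time. To our knowledge, these are the first polynomial-time guarantees under this feedback.
- We show what can be learned from a single sign change between neighboring softmax policies (Lemma 6).
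- We show that the information which remains hidden is not needed. The corresponding coordinates can be contracted or frozen, and the remaining problem can be solved by linear programming (Lemma 9 and Proposition 1).

**Notations.** We write $[m]=\{1,\dots,m\}$, $\mathbf 1$ for the all-ones vector, and $e_i$ for a unit vector. Inequalities between vectors or matrices are entrywise. For a polynomial $F$, $\|F\|$ is the largest absolute value of a coefficient.

## 2 Preliminaries

**Markov Decision Processes.** The MDP has $n$ states, $k\ge2$ actions, real rewards in $[0,1]$, and discount factor $\gamma$. Let $H$ be a known integer with $H\ge1/(1-\gamma)$. We write $V^\pi$, $Q^\pi$ and $A^\pi=Q^\pi-V^\pi$ as usual. A policy is $\varepsilon$-optimal if $V^\pi(s)\ge V^*(s)-\varepsilon$ for every state $s$. The $m=nk$ state-action pairs are called *coordinates*.

**Sign Critics.** A *$\tau$-accurate sign critic* receives $(\pi,s,a)$ and returns $+1$ or $-1$. The answer equals $\operatorname{sign}A^\pi(s,a)$ whenever $|A^\pi(s,a)|>\tau$, and is arbitrary otherwise. This is our only access to the MDP.

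**Orders of Magnitude.** Fix an accuracy $\varepsilon\in(0,1)$ and a failure probability $\beta\in(0,1)$. Put
$$L=m+\lceil\log_2(H/(\varepsilon\beta))\rceil,\qquad \delta=2^{-L^c},\qquad \tau=\delta^{(m+2)^2}.$$
We write $a\lesssim b$ if $a\le2^{\mathrm{poly}(L)}b$, where the polynomial depends on neither the MDP nor $c$. We write $a\asymp b$ if $a\lesssim b\lesssim a$. A product of polynomially many hidden factors is again such a factor, and the algorithm may use these factors as known bounds. The absolute constant $c$ is chosen last, so that every hidden factor below is at most $\delta^{-1/10}$. "Polynomial time" means $\mathrm{poly}(L)$ bit operations and queries.

**Softmax Weights.** Let $x=e^\theta\in(0,\infty)^m$, so that $\pi_x(a|s)=x_{s,a}/\sum_bx_{s,b}$. Write $V(x)\in\mathbb R^n$ and $A(x)\in\mathbb R^m$ for its values and advantages, and put $\Phi(x)=\mathbf 1^\top V(x)$. Let $P$ be the $m\times n$ transition matrix, and let $E_{(s,a),s'}=\mathbb I\{s=s'\}$. Define
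$$B=E-\gamma P,\quad J(x)=E^\top\operatorname{diag}(x)B,\quad \Delta=\det J,\quad G=-BJ^{-1}E^\top,\quad p_i=\Delta A_i .$$
Let $\eta$ be the largest power of two with $\eta\le\varepsilon/(4kH^2)$.

**Lemma 1.** *For all positive $x$ and $v$, we have $\Delta(x)>0$, $J(x)^{-1}\ge0$, and*
$$V(x)-V(v)=J(v)^{-1}E^\top\operatorname{diag}(x-v)A(x)=J(x)^{-1}E^\top\operatorname{diag}(x-v)A(v),\tag{1}$$
$$A(x)=A(v)+G(v)\operatorname{diag}(x-v)A(x),\qquad \det\big(I-G(v)\operatorname{diag}(x-v)\big)=\frac{\Delta(x)}{\Delta(v)}.\tag{2}$$
*Each $p_i$ is a polynomial that is affine in every variable and does not involve $x_i$, and $\|p_i\|\lesssim1$. On $[\eta,1]^m$ we have $\Delta\asymp1$ and $J^{-1}\ge I/k$, and the entries of $J^{-1}$, $G$ and $A$ have magnitude $\lesssim1$.*

The proof is in Appendix A.

**Linear Complementarity.** A *P-matrix* has positive principal minors. A *Z-matrix* has nonpositive off-diagonal entries. We use three standard facts (Cottle, Pang and Stone, 1992, Chapter 3).

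- **(F1)** If $M$ is a P-matrix, then for each $q$ there is exactly one $z\ge0$ with $Mz-q\ge0$ and $z^\top(Mz-q)=0$.
- **(F2)** If $M$ is a P-matrix, then some $z>0$ has $Mz>0$.
- **(F3)** If a Z-matrix or its transpose maps some positive vector to a positive vector, then it has a nonnegative inverse.

## 3 Methodology

### 3.1 Global Optimality in Polynomial Time

**Theorem 1.** *There is a randomized algorithm with the following guarantee for every MDP. Given $n,k,H,\varepsilon,\beta$ and a $\tau$-accurate sign critic, where $\tau=2^{-\mathrm{poly}(L)}$ is defined above, it returns an $\varepsilon$-optimal softmax policy with probability at least $1-\beta$. Its number of queries and its number of bit operations are both at most*
$$\mathrm{poly}\big(n,\ k,\ \log H,\ \log(1/\varepsilon),\ \log(1/\beta)\big).$$

**Corollary 1.** *Suppose $\gamma$, the rewards and the transition probabilities are rationals of bit length at most a known $b$. Then an exactly optimal deterministic policy can be found from advantage signs in time $\mathrm{poly}(n,k,b,\log(1/\beta))$, with probability at least $1-\beta$.*

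*Proof Sketch.* (i) We draw a random cube of softmax policies on which local optimality implies $\varepsilon$-optimality. (ii) A coordinate whose advantage has never changed sign is frozen at its preferred value. (iii) When a sign does change, bisection and rational extrapolation give either a tableau row or a new contractible set. (iv) Both events can occur only polynomially often. The steps are stated in Sections 3.2–3.5, and the full proofs are in Appendices A–D.

| Method using only advantage signs | Guarantee |
|---|---|
| Batch CAPO (Su et al., 2022) | $O(n^2kH^4/\varepsilon)$ iterations |
| Howard's rule, $k=2$ (Scherrer, 2016) | $O(nH\log H)$ iterations, exact |
| Random-Action-Removal (Zwick, 2026) | $e^{O(\sqrt{n\log k})}$ expected steps, exact |
| Theorem 1 | $\mathrm{poly}(n,k,\log(H/\varepsilon))$ total time |

### 3.2 A Random Cube of Softmax Policies

Let $T$ be the least power of two with $T\ge4m^43^m/\beta$. For each coordinate $i$, draw three values
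$$x_i^-=\eta+\eta\omega/T,\qquad x_i^\circ=\tfrac12+\eta\omega'/T,\qquad x_i^+=\tfrac34+\eta\omega''/T,$$
where all the integers $\omega,\omega',\omega''$ are independent and uniform on $\{0,\dots,T-1\}$. The three values lie in $[\eta,1]$ and are at least $1/8$ apart. This is the only use of randomness.

The *grid* is $\prod_i\{x_i^-,x_i^\circ,x_i^+\}$. Its *vertices* are the points of $\prod_i\{x_i^-,x_i^+\}$. The vertex $v\oplus i$ is obtained from $v$ by switching coordinate $i$. The *$X$-face* through $v$ consists of the vertices that agree with $v$ outside $X$.

**Lemma 2.** *With probability at least $1-\beta$, we have $|F(x)|\asymp\|F\|$ at every grid point $x$, for every $F$ among the polynomials $p_i$ and $p_i\partial_lp_h-p_h\partial_lp_i$.*

From now on we assume this event. Fix a known $\Lambda\lesssim1$, with $\Lambda\geq 1$, such that at all grid points
$$\Lambda^{-1}\|p_i\|\le|A_i|\le\Lambda\|p_i\|,\qquad |G_{ij}|\le\Lambda.\tag{3}$$
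Call $i$ *significant* if $\|p_i\|\ge\eta\Lambda^{-3m}$. For such $i$ we have $|p_i|\asymp|A_i|\asymp1$ at every grid point, so the critic answers correctly there.

Coordinate $i$ is *settled* at a vertex $v$ if $((v\oplus i)_i-v_i)A_i(v)<0$, and *unsettled* if this product is positive. A *sink* of an $X$-face is a vertex at which all of $X$ is settled. A *source* is a vertex at which all of $X$ is unsettled.

**Lemma 3.** *(a) If every $i$ with $|A_i(v)|>\eta$ is settled at $v$, then $\pi_v$ is $\varepsilon$-optimal.*

*(b) If $X$ is a nonempty set of significant coordinates, each $X$-face has exactly one sink and one source, and $\Phi(\mathrm{sink})-\Phi(\mathrm{source})\gtrsim1$.*

In Sections 3.3 and 3.4 we work in a fixed $W$-face, where every coordinate in $W$ is significant. All coordinate indices there belong to $W$.

### 3.3 What a Sign Change Reveals

Define
$$N_{il}=\frac{\partial_lp_i}{p_i},\qquad d_l(i,h)=\max_{x\in\text{grid}}|N_{hl}(x)-N_{il}(x)|.$$
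Each $d_l$ is symmetric, satisfies the triangle inequality, and is $\lesssim1$. A small value means that moving coordinate $l$ multiplies $A_i$ and $A_h$ by almost the same factor.

**Lemma 4.** *For all $i,h,j,l$,*
$$d_l(i,h)\,d_j(i,l)\lesssim d_j(i,h).\tag{4}$$
*If two distinct grid points $u,u'$ differ only in coordinate $l$, then*
$$\frac{N_{ij}(u')-N_{ij}(u)}{u'_l-u_l}=\partial_lN_{ij}(u)\,\frac{p_i(u)}{p_i(u')},\tag{5}$$
*and the magnitude of this quantity is $\asymp d_l(i,j)\,d_j(i,l)$.*

**Lemma 5.** *Suppose we are given an edge $\{v,v\oplus j\}$ on which $A_i$ changes sign. Then for any grid point $u$, we can compute $N_{ij}(u)$ with error $\lesssim\tau$ in polynomial time.*

The *defect* of $X\subseteq W$ is
$$\operatorname{def}(X)=\max\{d_l(i,h):i,h\in X,\ l\in W\setminus X\},$$
with $\operatorname{def}(W)=0$. A *module* is a nonempty set of defect at most $\sqrt\delta$. Singletons are modules.

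**Lemma 6 (Probing a Sign Change).** *Suppose we are given an edge $\{v,v\oplus j\}$ on which $A_i$ changes sign. In polynomial time we can find sets $Z\subset Z'\subseteq W$ such that:*

1. *$i\in Z$ and $j\in Z'\setminus Z$;*
2. *both sets have defect $\lesssim\delta$;*
3. *for any $l\in Z'\setminus Z$ and any vertex $u$, the ratio $p_i(u\oplus l)/p_i(u)$ can be computed with error at most $\delta$ in polynomial time.*

### 3.4 Contracting Modules

A *pole* of a module $X$ is an assignment of vertex values to $X$ under which $X$ is entirely settled or entirely unsettled.

**Lemma 7.** *Whether an assignment is a pole does not depend on the values in $W\setminus X$. Each module has exactly two poles. On every $X$-face, one of them is the sink and the other is the source.*

A module can therefore be treated as one binary coordinate. The ratios in Lemma 6 determine the resulting tableau only up to an unknown rank-one term. The next lemma shows that this is enough.

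Let $M$ be an $r\times r$ P-matrix and let $q\in\{\pm1\}^r$. For $\xi\in\{0,1\}^r$, let $(z(\xi),y(\xi))$ solve
$$y=Mz-q,\qquad z_l=0\text{ if }\xi_l=0,\qquad y_l=0\text{ if }\xi_l=1,$$
and put $g=z-y$. Call $(M,q)$ *monotone* if no $g_l(\xi)$ vanishes and there is a vector $w$ such that
$$\operatorname{sign}\,w^\top\big(z(\xi+e_l)-z(\xi)\big)=\operatorname{sign}g_l(\xi)\quad\text{whenever }\xi_l=0.\tag{6}$$
Its *sink* is the $\xi$ with $z,y\ge0$, and its *source* is the $\xi$ with $z,y\le0$. Both are unique by (F1).

**Lemma 8.** *Suppose we are given $q$ and a rational matrix $C$ such that $(C+qu^\top,q)$ is monotone for some unknown real vector $u$. Then the unordered pair consisting of its sink and source can be computed by solving three linear programs of polynomial size.*

**Lemma 9 (Contraction).** *Let $I_1,\dots,I_r$ be disjoint modules with known poles and with representatives $i_a\in I_a$. Let $v$ be a vertex at which each module is at a pole, and let $v\oplus I_b$ denote $v$ with $I_b$ switched to its other pole. Suppose the ratios*
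$$R_{ab}=p_{i_a}(v\oplus I_b)/p_{i_a}(v)\qquad(a\ne b)$$
*are known to within $\sqrt\delta$. Then the sink and source of the $(I_1\cup\dots\cup I_r)$-face through $v$ can be found in polynomial time.*

### 3.5 The Algorithm

The inner routine keeps a family $\mathcal T$ of subsets of $W$, initially $\{W\}$. For distinct $i,h$, let $T(i,h)$ be the intersection of the members of $\mathcal T$ that contain both.

> **Algorithm 1 (Solving a $W$-face).** Process the sets $T(i,h)$ and $W$ in order of increasing size. For each such set $X$, find its poles as follows.
>
> 1. Form the hypergraph on $X$ whose edges are the sets $T(i,h)\subsetneq X$. Call its connected components *blocks*. Find the poles of each block by merging overlapping edges one at a time, testing at most four combinations of poles per merge. If there is only one block, $X$ is finished.
> 2. Fix a vertex $v$ with every block at a pole. The *default* of a block $I$ is its pole at the sink of the $I$-face through $v$. Choose a representative of each block, and mark every block *unknown*.
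> 3. Keep the values of $v$ outside $X$, and put the unknown blocks at their defaults. Use Lemma 9 to settle all known blocks. Call the resulting vertex $u$.
> 4. If all of $X$ is settled at $u$, a pole has been found. Otherwise take an unsettled block $I$, with representative $i$. Find an edge, in a direction $j\in X\setminus I$, on which $A_i$ changes sign. Apply Lemma 6 to it.
> 5. If $Z\cap X\subseteq I$ and $X\subseteq Z'$, mark $I$ *known* and return to step 3. Otherwise add $Z$ and $Z'$ to $\mathcal T$ and restart Algorithm 1 with the enlarged family.
>
> To find the other pole, repeat steps 2–5 with the same $v$, exchanging "settled" with "unsettled" and "sink" with "source". Finally, return the pole of $W$ that is the sink.

**Proposition 1.** *If every coordinate in $W$ is significant, Algorithm 1 finds the sink of the given $W$-face in polynomial time.*

We do not know which coordinates are significant, and the critic may lie about all the others. The outer routine keeps these lies from affecting the coordinates that matter. Answers are cached, so a repeated query receives the same answer.

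> **Algorithm 2 (Policy optimization from signs).** Draw the grid. Start with a directed graph on $[m]$ that has no arcs, and repeat the following steps.
>
> 1. Order the strongly connected components $W_1,\dots,W_t$ so that no arc goes from an earlier component to a later one.
> 2. Choose any vertex $v^0$. For $a=1,\dots,t$, run Algorithm 1 on the $W_a$-face through $v^{a-1}$, and call its output $v^a$. If a step fails or the time bound of Proposition 1 is exceeded, put $v^a=v^{a-1}$.
> 3. If, for every $a$ and every $i\in W_a$, the reported signs of $A_i(v^a)$ and $A_i(v^t)$ agree, return $\pi_{v^t}$.
> 4. Otherwise take a pair $a,i$ for which they differ. Walk from $v^a$ to $v^t$, switching one differing coordinate at a time. Find a coordinate $j$ whose switch changes the reported sign of $A_i$, and add the arc $i\to j$.

## 4 Discussions

**A Coordinate Generator for CAPO.** Suppose the critic gives exact signs, and let $x^*$ be the weights returned by Algorithm 2. Start from any $\theta=\log x$. While some $i$ has $(x_i^*-x_i)A_i(x)>0$, make the CAPO update
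$$\theta_i\leftarrow\theta_i+\alpha\operatorname{sign}A_i(x),\qquad \alpha=|\log x_i^*-\theta_i|.$$
Each coordinate is updated at most once. By (1), no update lowers any value, and $V(x)\ge V(x^*)$ at termination. Thus a polynomial-time generator that may probe other policies and choose the step sizes needs at most $|\mathcal S||\mathcal A|$ CAPO updates.

**Random Sign Errors.** Suppose that each answer with $|A^\pi(s,a)|>\tau$ is correct only with probability at least $2/3$, independently. Taking the majority of $O(L)$ repetitions of each query gives Theorem 1 with failure probability $2\beta$.

**Scope.** Theorem 1 concerns computation and critic queries. It is not a sample complexity bound, because $\tau$ is exponentially small. The polynomial has large degree, which we have not optimized, and the algorithm is not strongly polynomial. The probed policies need not improve monotonically. We leave open whether polynomial time is possible with tolerance $\varepsilon/\mathrm{poly}(m,H)$, or with queries confined to an improving sequence of policies.

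## 5 Related Work

**Sign-Based Policy Improvement.** Sign-driven actor updates go back at least to van Hasselt and Wiering (2007). Su et al. (2022) proved global convergence for the softmax coordinates used here. Lower bounds for particular improvement rules include Fearnley (2010), Friedmann, Hansen and Zwick (2011), and Zhong and Ye (2026). Lemma 1 collects standard policy evaluation identities. Their geometric counterpart is the line theorem of Dadashi et al. (2019).

**Unique Sink Orientations.** The cube view of complementarity is due to Stickney and Watson (1978), and its query model to Szabó and Welzl (2001). The subexponential algorithms descend from Kalai (1992) and Matoušek, Sharir and Welzl (1996), with recent improvements by Zwick (2026) and Hansen and Zwick (2026). The lower bound of Baligács et al. (2026) concerns vertex queries to abstract orientations. It does not apply to our algorithm, which also queries points between vertices and uses the algebra of MDPs.

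**Complementarity by Linear Programming.** Lemma 8 builds on hidden Z-matrices (Mangasarian, 1976) and their geometric characterization (Pang and Chandrasekaran, 1985; Morris and Lawrence, 1989). What we add is that the unknown rank-one term can be absorbed into the linear program.

**Learning Hidden Models.** Locating a decision boundary by line search is a standard query technique (Lowd and Meek, 2005). Bei, Chen and Zhang (2013) study linear programs with unknown constraints, where the learner proposes points in known coordinates. Here the value vector induced by a query is itself hidden. Aravind et al. (2026) learn read-once determinants from their values, and rank-one off-diagonal blocks are a classical obstruction to recovering a matrix from its principal minors (Loewy, 1986). Our modules are a one-sided, approximate form of such blocks. Lemma 2 is a quantitative Schwartz–Zippel argument, and Lemma 5 uses the usual linearization of rational interpolation.

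## 6 Conclusion

Every finite discounted MDP can be solved in polynomial time from the signs of its advantages at softmax policies. Discarding the magnitudes therefore costs at most a polynomial factor in computation, although it can make the model impossible to identify.

## References

- A. Aravind, A. Chatterjee, S. Ghosh, R. Gurjar, R. Raj, C. Saha. Learning read-once determinants and the principal minor assignment problem. arXiv:2603.04255, 2026.
- J. Baligács, Y. Disser, N. Mosis. Finding the sink of an acyclic unique sink orientation takes superpolynomial time. arXiv:2612.37748, 2026.
- X. Bei, N. Chen, S. Zhang. Solving linear programming with constraints unknown. arXiv:1304.1247, 2013.
- R. Cottle, J.-S. Pang, R. Stone. *The Linear Complementarity Problem*. Academic Press, 1992.
- R. Dadashi, A. Ali Taïga, N. Le Roux, D. Schuurmans, M. Bellemare. The value function polytope in reinforcement learning. ICML, 2019.
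- J. Fearnley. Exponential lower bounds for policy iteration. ICALP, 2010.
- O. Friedmann, T. D. Hansen, U. Zwick. Subexponential lower bounds for randomized pivoting rules for the simplex algorithm. STOC, 2011.
- T. D. Hansen, U. Zwick. An improved randomized algorithm for finding sinks of acyclic unique sink orientations of the binary hypercube. arXiv:2610.22546, 2026.
- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
- G. Kalai. A subexponential randomized simplex algorithm. STOC, 1992.
- R. Loewy. Principal minors and diagonal similarity of matrices. *Linear Algebra Appl.*, 1986.
- D. Lowd, C. Meek. Adversarial learning. KDD, 2005.
- O. Mangasarian. Linear complementarity problems solvable by a single linear program. *Math. Programming*, 1976.
- J. Matoušek, M. Sharir, E. Welzl. A subexponential bound for linear programming. *Algorithmica*, 1996.
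- W. Morris, J. Lawrence. Geometric properties of hidden Minkowski matrices. *SIAM J. Matrix Anal. Appl.*, 1989.
- J.-S. Pang, R. Chandrasekaran. Linear complementarity problems solvable by a polynomially bounded pivoting algorithm. *Math. Programming Study*, 1985.
- B. Scherrer. Improved and generalized upper bounds on the complexity of policy iteration. *Math. Oper. Res.*, 2016.
- A. Stickney, L. Watson. Digraph models of Bard-type algorithms for the linear complementarity problem. *Math. Oper. Res.*, 1978.
- H.-E. Su, Y.-J. Chen, P.-C. Hsieh, X. Liu. Coordinate ascent for off-policy RL with global convergence guarantees. arXiv:2212.05237, 2022.
- T. Szabó, E. Welzl. Unique sink orientations of cubes. FOCS, 2001.
- H. van Hasselt, M. Wiering. Reinforcement learning in continuous action spaces. ADPRL, 2007.
- H. Zhong, Y. Ye. Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy. arXiv:2609.40147, 2026.
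- U. Zwick. Improved subexponential analysis of the Random-Action-Removal algorithm for 2-player turn-based games and non-binary AUSOs. arXiv:2607.06334, 2026.

# Appendix

## A Proofs of the Results in Sections 2 and 3.2

### A.1 Proof of Lemma 1

We have $J(x)=\operatorname{diag}(\sigma)(I-\gamma P_{\pi_x})$, where $\sigma_s=\sum_ax_{s,a}$. This gives $\Delta>0$ and $J^{-1}\ge0$. On $[\eta,1]^m$ it also gives
$$(\eta/H)^n\le\Delta\le(2k)^n,\qquad I/k\le J^{-1}\le(H/\eta)\mathbf 1\mathbf 1^\top .$$
The bound on $G$ follows, and $|A_i|\le H$.

The Bellman equations read $A(x)=r-BV(x)$ and $E^\top\operatorname{diag}(x)A(x)=0$, where $r$ is the reward vector. Hence
$$J(v)(V(x)-V(v))=E^\top\operatorname{diag}(v)(A(v)-A(x))=E^\top\operatorname{diag}(x-v)A(x).$$
This is the first equality in (1). Exchanging $x$ and $v$ gives the second. Multiplying the first by $-B$ gives the first part of (2). The determinant formula follows from $\det(I+XY)=\det(I+YX)$.

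Column $l$ of $I-G(v)\operatorname{diag}(x-v)$ depends only on $x_l$, and does so affinely. By Cramer's rule, $p_i(x)/\Delta(v)$ is the determinant obtained by replacing column $i$ with $A(v)$. So $p_i$ is affine in each variable and free of $x_i$. Interpolation on $\{1/2,1\}^m$ gives $\|p_i\|\lesssim1$. ∎

### A.2 Proof of Lemma 2

Each listed $F$ has degree at most two in each variable, so $|F|\le3^m\|F\|$ on $[0,1]^m$.

Put $h=\eta/T$, and let $f$ be a univariate polynomial of degree at most two. Lagrange interpolation at any three points of $[0,1]$ that are at least $h$ apart gives $\|f\|\le6h^{-2}\max|f|$, where the maximum is over those points. Hence at most two of the $T$ possible values of a coordinate satisfy $|f|<h^2\|f\|/6$.

Fix one of the $3^m$ positions in the grid, and substitute its independent coordinates into $F$ one at a time. At each step, view the current polynomial as having coefficients that are univariate in the next variable. Apply the preceding bound to a coefficient of largest norm. With probability at least $1-2m/T$, we obtain $|F(x)|\ge(h^2/6)^m\|F\|$.

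There are at most $2m^3$ polynomials, so the total failure probability is at most $4m^43^m/T\le\beta$. ∎

### A.3 Proof of Lemma 3

(a) Suppose $A_i(v)>\eta$. Then $v_i\ge3/4$. Every $l$ with $A_l(v)<0$ has either $|A_l(v)|\le\eta$ or $v_l\le2\eta$, so $v_l|A_l(v)|\le2\eta H$. The sum of $v_lA_l(v)$ over the actions of one state is zero. Therefore $A_i(v)\le3k\eta H$. This bound also holds when $A_i(v)\le\eta$.

The performance difference lemma (Kakade and Langford, 2002) gives $V^*-V(v)\le H\max_iA_i(v)\le3k\eta H^2\le\varepsilon$.

(b) Let $u$ be a sink, and let $x\ne u$ be a vertex of the same face. All entries of $\operatorname{diag}(x-u)A(u)$ are nonpositive, and at least one has magnitude $\gtrsim1$. By (1) and $J^{-1}\ge I/k$, we get $\Phi(u)-\Phi(x)\gtrsim1$. So there is at most one sink.

Applying (1) to edges shows that a maximizer of $\Phi$ on the face is a sink. The argument for the source is symmetric. The two vertices differ because $X$ is nonempty. ∎

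## B Proofs of the Results in Section 3.3

### B.1 Proof of Lemma 4

We have
$$N_{hl}-N_{il}=\frac{p_i\partial_lp_h-p_h\partial_lp_i}{p_ip_h}.$$
By Lemma 2 and the quotient rule, at every grid point
$$|N_{hl}-N_{il}|\asymp d_l(i,h),\qquad \|\nabla(N_{hl}-N_{il})\|_\infty\lesssim d_l(i,h).\tag{7}$$

From (2), $\partial_lA_i=G_{il}A_l$ and $\partial_l\log\Delta=-G_{ll}$. Differentiating $J^{-1}$ gives $\partial_lG_{ij}=G_{il}G_{lj}$. Put $\Gamma_{ij}=G_{ij}A_j/A_i$. Then
$$N_{ij}=\Gamma_{ij}-\Gamma_{jj},\qquad \partial_l\Gamma_{ij}=\Gamma_{il}\Gamma_{lj}+\Gamma_{ij}(\Gamma_{jl}-\Gamma_{il}).\tag{8}$$
Subtracting $\partial_l\Gamma_{jj}=\Gamma_{jl}\Gamma_{lj}$ and factoring gives
$$\partial_lN_{ij}=-(N_{jl}-N_{il})(N_{lj}-N_{ij}).\tag{9}$$

Fix $i$, and write $D_{hl}=N_{hl}-N_{il}$. Applying (9) to $h$ and to $i$ yields
$$\partial_lD_{hj}=D_{hl}D_{lj}+D_{hj}(D_{jl}-D_{hl}).$$
By (7), the left side and the last term have magnitude $\lesssim d_j(i,h)$. So does $D_{hl}D_{lj}$, which proves (4).

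As a function of $x_l$ alone, $N_{ij}$ is a ratio of two affine functions, with denominator $p_i$. Any such ratio satisfies (5). The estimate of its magnitude follows from (7), (9) and $|p_i|\asymp1$. ∎

### B.2 Proof of Lemma 5

Write $p=p_i$ and $x(t)=v+t(u-v)$. The values $p(v)$ and $p(v\oplus j)$ have opposite signs and magnitude $\gtrsim1$. The gradient of $p$ is $\lesssim1$ on $[\eta,1]^m$.

**Local measurements.** Consider the segment from $x(t)$ to the point obtained by replacing its $j$-th coordinate with $(v\oplus j)_j$. There is a known $t_0\gtrsim1$, with $t_0\le 1$, such that for $0\le t\le t_0$ the values of $p$ at the two ends still have opposite signs and magnitude $\gtrsim1$.

On this segment $p$ is affine, with slope of magnitude $\asymp1$. Let $\rho(t)$ be the $j$-th coordinate of its root. Then
$$N_{ij}(x(t))=\frac1{x_j(t)-\rho(t)},\qquad |x_j(t)-\rho(t)|\gtrsim1.$$
The critic can err only within distance $\lesssim\tau$ of the root. Hence $\log_2(1/\tau)$ bisection steps determine $\rho(t)$, and so $N_{ij}(x(t))$, with error $\lesssim\tau$. Obtain such estimates $y_s$ at the nodes $t_s=st_0/(2m+1)$, for $s=1,\dots,2m+1$.

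**Extrapolation.** Let $a(t)=\partial_jp(x(t))/p(u)$ and $b(t)=p(x(t))/p(u)$. These polynomials have degree at most $m$ and coefficients of magnitude $\lesssim1$. They satisfy $b(1)=1$ and $a(1)=N_{ij}(u)$.

By linear programming, find polynomials $\hat a,\hat b$ of degree at most $m$ with
$$\hat b(1)=1,\qquad \|\hat a\|,\|\hat b\|\le\Lambda',\qquad |\hat a(t_s)-y_s\hat b(t_s)|\le\Lambda'\tau\quad\text{for all }s.$$
Here $\Lambda'\lesssim1$ is a known bound large enough that $(a,b)$ is feasible. At each node,
$$\hat ab-a\hat b=(\hat a-y_s\hat b)\,b-(a-y_sb)\,\hat b$$
has magnitude $\lesssim\tau$. The left side has degree at most $2m$, and the $2m+1$ nodes are $\gtrsim1$ apart. By Lagrange interpolation, its value at $t=1$ also has magnitude $\lesssim\tau$. That value is $\hat a(1)-N_{ij}(u)$. ∎

### B.3 Proof of Lemma 6

Put $\delta_1=\delta^{m+1}$. By the choice of $\tau$, the errors from Lemma 5 are at most $\delta_1^{m+2}/2$.

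**The set $Z$.** If $A_h$ changes sign on the given edge, use Lemma 5 to obtain an estimate $a_h$ of $|N_{hj}(v)-N_{ij}(v)|$, with $a_i=0$. For all other $h$, put $a_h=1$.

In the latter case $d_j(i,h)\asymp1$. Indeed, the ratio
$$p_h(v\oplus j)/p_h(v)=1+\big((v\oplus j)_j-v_j\big)N_{hj}(v)\tag{10}$$
is positive for $h$, whereas for $i$ it is negative with magnitude $\gtrsim1$. This case includes $h=j$, because $p_j$ does not involve $x_j$.

By the pigeonhole principle, some interval $(\delta^{s+1},\delta^s]$ with $s\in[m]$ contains no $a_h$. Let $Z=\{h:a_h\le\delta^{s+1}\}$. Then $i\in Z$ and $j\notin Z$. For $h\in Z$ and $l\notin Z$, (7) gives
$$d_j(i,h)\lesssim\delta^{s+1},\qquad d_j(i,l)\gtrsim\delta^s\ge\delta^m.\tag{11}$$
By (4), $d_l(i,h)\lesssim\delta$. The triangle inequality gives $\operatorname{def}(Z)\lesssim\delta$.

**The set $Z'$.** For $l\notin Z$, use Lemma 5 to obtain an estimate $f_l$ of $|N_{ij}(v\oplus l)-N_{ij}(v)|$. By Lemma 4, the quantity being estimated is $\asymp d_l(i,j)d_j(i,l)$. In particular $f_j\gtrsim1$.

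Choose $s'\in[m]$ such that $(\delta_1^{s'+1},\delta_1^{s'}]$ contains no $f_l$. Let $Z'=Z\cup\{l\notin Z:f_l>\delta_1^{s'}\}$. Then $j\in Z'\setminus Z$. For $h\in Z'\setminus Z$ and $l\notin Z'$, using (11),
$$d_h(i,j)\gtrsim\delta_1^{s'},\qquad d_l(i,j)\lesssim\delta^{-m}\delta_1^{s'+1}=\delta\,\delta_1^{s'}.$$
After renaming indices, (4) reads $d_h(i,j)\,d_l(i,h)\lesssim d_l(i,j)$. Hence $d_l(i,h)\lesssim\delta$. The same bound was proved above for $h\in Z$, so $\operatorname{def}(Z')\lesssim\delta$.

**The ratios.** Let $l\in Z'\setminus Z$, and let $u^\circ$ be the third grid point on the line through $u$ and $u\oplus l$. For $x\in\{u,u\oplus l\}$ put
$$Q(x)=\frac{N_{ij}(x)-N_{ij}(u^\circ)}{x_l-u_l^\circ}.$$
By Lemma 4, $|Q(x)|\gtrsim\delta_1^m$ and $p_i(u\oplus l)/p_i(u)=Q(u)/Q(u\oplus l)$. Lemma 5 gives both values of $Q$ with relative error $\lesssim\delta_1^2$. The ratio has magnitude $\asymp1$, so its error is at most $\delta$. ∎

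## C Proofs of the Results in Section 3.4

### C.1 Proof of Lemma 7

Switch a coordinate $j\in W\setminus X$. By (10), the polynomials $p_h$ with $h\in X$ are multiplied by factors that have magnitude $\gtrsim1$ and differ by at most $\sqrt\delta$. These factors therefore have a common sign. So the switch reverses either all of the advantage signs in $X$ or none of them, and poles remain poles. The other claims follow from Lemma 3(b). ∎

### C.2 Proof of Lemma 8

Let $M=C+qu^\top$. The vector $g(\xi)$ solves $\big(I-(I-M)\operatorname{diag}\xi\big)g=q$, and the determinant of this system is a principal minor of $M$. By Cramer's rule, the product of this determinant with $g_b(\xi)$ does not depend on $\xi_b$. In particular, the sign of $g_b(\xi)$ does not depend on $\xi_b$.

**The first program.** Find a matrix $S$ and a vector $f$ such that both $S$ and $Y=CS+qf^\top$ are Z-matrices with all row sums at least $1$. These constraints are linear and do not involve $u$. We show that they are feasible.

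Fix an index $b$, and let $-b$ denote the other indices. By (F1), there is $z'\ge0$ that is complementary to $M_{-b,-b}z'-M_{-b,b}\ge0$. Define $z^b$ by $z^b_b=1$ and $z^b_{-b}=-z'$. Both $z^b$ and $Mz^b$ are nonpositive outside position $b$.

Let $\xi$ indicate the support of $z'$, with $\xi_b=0$. Then $z^b$ is supported on $\xi+e_b$, and $Mz^b$ vanishes on the support of $\xi$. The same is true of $z(\xi+e_b)-z(\xi)$. Such a vector is determined by its $b$-th entry, so
$$z(\xi+e_b)-z(\xi)=g_b(\xi+e_b)\,z^b.$$
Now (6) gives $w^\top z^b>0$. Taking $\xi=0$ in (6) gives $w>0$.

By (F3), the matrix $S_0$ with columns $z^b$ has a nonnegative inverse. By (F2), choose $z^\circ$ with $z^\circ\ge\mathbf 1$ and $Mz^\circ\ge\mathbf 1$. Then $S_0^{-1}z^\circ>0$, and
$$S=S_0\operatorname{diag}(S_0^{-1}z^\circ),\qquad f=S^\top u$$
is feasible, with $Y=MS$.

**The other two programs.** Take any feasible $(S,f)$. For each $\varsigma\in\{+1,-1\}$, solve
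$$\min\ \mathbf 1^\top\varphi\quad\text{subject to}\quad z:=S\varphi\ge0,\quad y:=Y\varphi-\varsigma q\ge0.$$
The point $\varphi=\mathbf 1$ is feasible. By (F3), every feasible point is nonnegative, so an optimum exists.

At an optimum, $z^\top y=0$. Otherwise some $z_a$ and $y_a$ are both positive, and the Z-matrix property allows $\varphi_a$ to be decreased. Also $(z,y)\ne0$, since $z=0$ forces $\varphi=0$ and $y=-\varsigma q$. Finally,
$$y=Mz-tq,\qquad\text{where } t=\varsigma+u^\top z-f^\top\varphi.$$
By (F1) with right-hand side zero, $t\ne0$. Dividing by $t$ shows that the support of $z$ is the sink if $t>0$, and the source if $t<0$.

Suppose both choices of $\varsigma$ gave the same sign of $t$. By (F1), $(z_+,y_+)=\kappa(z_-,y_-)$ for some $\kappa>0$. Then $\varphi_+=\kappa\varphi_-$, and hence $-q=\kappa q$, which is impossible. So one program gives the sink and the other gives the source. ∎

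### C.3 Proof of Lemma 9

**Step 1: The tableau at $v$.** Let $U=\bigcup_bI_b$. For $l\in U$ put
$$t_l=(v\oplus l)_l-v_l,\qquad s_l=|t_lA_l(v)|\asymp1,\qquad q_l=\operatorname{sign}(t_lA_l(v)).$$
Since $I_b$ is at a pole, $q$ has a constant value $\bar q_b$ on $I_b$.

For $\xi\in\{0,1\}^U$, let $x$ be the vertex obtained from $v$ by switching the support of $\xi$. Put $\Xi=\operatorname{diag}\xi$, $g_l(\xi)=t_lA_l(x)/s_l$, and $z=\Xi g$. By (2) and (8),
$$g=q+Kz,\qquad K_{hl}=t_hG_{hl}(v)\frac{s_l}{s_h}=q_hq_lt_l\big(N_{hl}(v)+G_{ll}(v)\big).\tag{12}$$
Moreover, $D(\xi):=\det(I-K\Xi)=\Delta(x)/\Delta(v)\asymp1$. Together with (1), this gives
$$p_h(x)/p_h(v)=D(\xi)\,q_hg_h(\xi),\qquad \Phi(x)-\Phi(v)=w^\top z(\xi)\tag{13}$$
for a fixed vector $w$. The entries of $K$ and $w$ have magnitude $\lesssim1$, and $|g_l(\xi)|\asymp1$.

**Step 2: Making the modules exact.** For $h\in I_a$ and $l\notin I_a$, replace $K_{hl}$ by $K_{i_al}$. By (12), each entry changes by at most $\sqrt\delta$. From now on $K,D,g,z$ refer to the modified system.

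By Cramer's rule, all of $D(\xi)$, $g(\xi)$ and $z(\xi)$ change by $\lesssim\sqrt\delta$. So the signs and orders of magnitude of $D$ and $g$ are unchanged, and (13) holds with error $\lesssim\sqrt\delta$.

**Step 3: Contraction.** Let $\chi_b\in\{0,1\}^U$ indicate the coordinates on which the two poles of $I_b$ differ. Put
$$D_b=D(\chi_b),\qquad \psi^b=(I-\operatorname{diag}(\chi_b)K)^{-1}\chi_b .$$
The vector $\psi^b$ is supported in $I_b$. Let $\Psi$ have columns $\psi^b$. Let $F$ be the matrix whose row $a$ is row $i_a$ of $K$ with its entries in $I_a$ set to zero. Put $\bar K=F\Psi$. This matrix has zero diagonal.

For $\zeta\in\{0,1\}^r$, take $\xi=\sum_b\zeta_b\chi_b$ and $\lambda=\bar q+Fz(\xi)$. On $I_b$, the system (12) becomes $g=\lambda_b\mathbf 1+K_{I_bI_b}z$. Hence
$$z(\xi)=\sum_b\zeta_b\lambda_b\psi^b,\qquad \lambda=\bar q+\bar K\operatorname{diag}(\zeta)\lambda.\tag{14}$$
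If $K^0$ is the block-diagonal part of $K$, then
$$I-\Xi K=(I-\Xi K^0)(I-\Psi\operatorname{diag}(\zeta)F).$$
Taking determinants gives
$$D(\xi)=\det(I-\bar K\operatorname{diag}\zeta)\prod_bD_b^{\zeta_b}.\tag{15}$$

Define $M=(I-\bar K)\operatorname{diag}(D_1,\dots,D_r)$. Its entries have magnitude $\lesssim1$. We check that $(M,\bar q)$ is monotone, and that each strict inequality in the definition holds with margin $\gtrsim1$.

- By (15), the principal minors of $M$ are values of $D$, so they are $\asymp1$.
- By (14), its basic solution at $\zeta$ is $\bar z_b=\zeta_b\lambda_b/D_b$ and $\bar y_b=-(1-\zeta_b)\lambda_b$. If $\zeta_b=0$, then $\lambda_b=g_{i_b}(\xi)$, so $|\lambda_b|\asymp1$. By Cramer's rule, changing $\zeta_b$ multiplies $\lambda_b$ by a positive factor $\asymp1$.
- Put $\bar w_b=D_bw^\top\psi^b$, so that $\bar w^\top\bar z(\zeta)=w^\top z(\xi)$. Suppose $\zeta_b=0$. If $\lambda_b>0$, then $I_b$ is unsettled at $x$, and switching its pole moves from the source to the sink of its face. By Lemma 3(b) and (13), $\bar w^\top\bar z$ increases by $\gtrsim1$. If $\lambda_b<0$, it decreases by $\gtrsim1$.

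The same reasoning shows that $I_b$ is settled exactly when $\zeta_b=\mathbb I\{\lambda_b>0\}$. So the sink and source of $(M,\bar q)$ correspond to the sink and source of the $U$-face.

**Step 4: Using the measured ratios.** Take $\zeta=e_b$ in (13) and (14). For $a\ne b$, up to an error $\lesssim\sqrt\delta$,
$$R_{ab}=D_b\,\bar q_a(\bar q_a+\bar K_{ab}\bar q_b),\qquad\text{that is,}\qquad M_{ab}=-\bar q_a\bar q_bR_{ab}+\bar q_a\bar q_bD_b.$$
Also $M_{bb}=D_b$.

Let $\hat R_{ab}$ be the given estimates, and obtain $\bar q$ by querying at $v$. Define $C_{ab}=-\bar q_a\bar q_b\hat R_{ab}$ for $a\ne b$, and $C_{bb}=0$. For the unknown vector $u_b=\bar q_bD_b$, the matrix $C+\bar qu^\top$ is within $\lesssim\sqrt\delta$ of $M$.

By Cramer's rule and the margins in Step 3, $(C+\bar qu^\top,\bar q)$ is monotone and has the same sink and source as $(M,\bar q)$. Lemma 8 finds this pair, and a sign query tells which is which. ∎

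## D Proofs of the Main Results

### D.1 Proof of Proposition 1

**All sets used are modules.** By Lemma 6, the members of $\mathcal T$ have defect $\lesssim\delta$, with a hidden factor that does not depend on when they were found.

The defect of an intersection is at most the largest defect of its members, because a coordinate outside the intersection lies outside some member. For a connected union, any two elements are joined by a chain of fewer than $m$ steps, each within one member. By the triangle inequality, the defect of the union is at most $m$ times the largest defect of its members.

Thus every $T(i,h)$, every block, and every partial union in step 1 has defect $\lesssim\delta$ and is a module.

**Step 1 is correct.** The set $X$ is an intersection of members of $\mathcal T$, so $T(i,h)\subseteq X$ for distinct $i,h\in X$. The proper subsets among these have already been processed. A pole of the union of two overlapping modules restricts to a pole of each. So there are at most four candidates, and sign queries test them. For a singleton block, both values are poles.

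By the definition of the blocks,
$$T(i,h)=X\quad\text{whenever $i$ and $h$ lie in different blocks.}\tag{16}$$

**Steps 3 and 4 can be carried out.** A block $I$ becomes known only if $X\setminus I\subseteq Z'\setminus Z$. Lemma 6 then supplies the edge ratios of its representative in every direction of $X\setminus I$. Each ratio required by Lemma 9 is a product of at most $m$ such edge ratios. They have magnitude $\asymp1$, so the product is known with error $\lesssim\delta$, which is below $\sqrt\delta$.

At $u$ every block is at a pole, and all known blocks are settled. An unsettled block $I$ is therefore unknown and at its default. Let $v'$ be $v$ with $I$ set to its default. Then $I$ is settled at $v'$, and $u$ and $v'$ differ only within $X\setminus I$. So $A_i(u)$ and $A_i(v')$ have opposite signs. Walking between the two vertices finds the required edge in at most $m$ queries.

**The running time is polynomial.** Each return to step 3 marks a new block as known, so there are at most $m$ returns per pole.

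Now consider a restart. If $Z$ contains some $h\in X\setminus I$, then by (16) the set $T(i,h)$ loses the element $j$. If $X\not\subseteq Z'$, then by (16) the set $T(i,j)$ shrinks, because $i,j\in Z'$. No set $T(\cdot,\cdot)$ ever grows, so there are at most $m^3$ restarts.

Between restarts at most $m^2+1$ sets are processed, each in polynomial time. All queried points and all linear programs have polynomial bit length. ∎

### D.2 Proof of Theorem 1

In step 4 of Algorithm 2, the vertices $v^a$ and $v^t$ differ only in components later than $W_a$. The arc $i\to j$ therefore goes from an earlier component to a later one, and so is new. Hence there are at most $m^2+1$ passes. Each takes polynomial time, whatever the grid and the critic's answers.

Assume the event of Lemma 2. Consider an arc $h\to j$ with $h$ significant. The critic is correct about $h$ at every vertex, so $A_h$ really changes sign on some edge $\{v,v\oplus j\}$. By (2) and (3),
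$$\|p_h\|\le\Lambda|A_h(v)|\le\Lambda|A_h(v\oplus j)-A_h(v)|\le\Lambda^2|A_j(v\oplus j)|\le\Lambda^3\|p_j\|.\tag{17}$$

Let $v^t$ be the output vertex, and suppose $i\in W_a$ has $|A_i(v^t)|>\eta$. By (3), $\|p_i\|\ge\eta/\Lambda$. Every $j\in W_a$ is reachable from $i$ along at most $m-1$ arcs. Applying (17) successively along such a path shows that each coordinate on it has polynomial norm at least $\eta\Lambda^{-3m}$. So all of $W_a$ is significant.

By Proposition 1, $i$ is settled at $v^a$. Its coordinate value is the same at $v^t$. The test in step 3 shows that the sign of its advantage is also the same, since the critic is correct about $i$. Hence $i$ is settled at $v^t$.

By Lemma 3(a), $\pi_{v^t}$ is $\varepsilon$-optimal. ∎

### D.3 Proof of Corollary 1

We may take $H=2^b$. Apply Cramer's rule to the Bellman equations of an optimal deterministic policy. It shows that every nonzero gap $V^*(s)-Q^*(s,a)$ is at least a known $\kappa=2^{-\mathrm{poly}(n,k,b)}$.

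Apply Theorem 1 with $\varepsilon=\kappa/(2k)$, and let $\pi$ be the output. Since $Q^\pi\le Q^*$,
$$\sum_a\pi(a|s)\big(V^*(s)-Q^*(s,a)\big)\le V^*(s)-V^\pi(s)\le\frac{\kappa}{2k}.$$
A most probable action at $s$ has probability at least $1/k$, so its gap is zero. Choosing such an action at every state gives an optimal policy. ∎
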